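\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EMSE}{\mathrm{EMSE}}
\newcommand{\cR}{\mathcal{R}}

\title{Universal Consistency and Sharp Rates\\ for Density Estimation from Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error analysis of the Markov Chain Density Estimator, due to De Simone and Morandini, requires a smooth density and a sample whose convex hull grows slowly. We show that the kernel version of the estimator is consistent for every density on $\R^D$. For smooth densities we find its exact asymptotic error, and a necessary and sufficient tail condition for the rate $N^{-4/(D+4)}$. The linearly interpolated version is also universally consistent once long simplices are discarded. If they are kept, the convex hull condition is neither necessary nor sufficient for consistency. Finally, we give conditions under which the kernel version outperforms the Kernel Density Estimator.
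\end{abstract}

\section{Introduction}

Many methods for clustering, classification and outlier detection start from an estimate of the density of the data. The usual choice is the Kernel Density Estimator (KDE) \cite{scott}. With $N$ points in $\R^D$ and bandwidth $h$, it is consistent for every density as soon as $h\to0$ and $Nh^D\to\infty$ \cite{devroye}. One would like the same guarantee for its competitors, especially when the data have heavy tails.

De Simone and Morandini \cite{dm} proposed the Markov Chain Density Estimator (MCDE). It takes the stationary distribution of a random walk on the sample, extends it to $\R^D$, and normalizes the result. The extension uses either a kernel formula or linear interpolation. For a twice continuously differentiable density, they bound the mean square error at the sample points by a quantity of order
\begin{equation}\label{eq:old}
\Big(\frac{V(N)}{Nh^D}+h^2\Big)^2+\frac1{Nh^D},
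\end{equation}
where $V(N)$ is the volume of the convex hull of the sample. Consistency thus requires $V(N)/(Nh^D)\to0$ in their analysis. In one dimension they obtain the rate $N^{-2/3}$ under finite variance, and $N^{-4/5}$ when $V(N)=O(N^{2/5})$. The bound says nothing about the Cauchy density.

We remove the volume condition. The kernel extension is consistent for every density, and so is linear interpolation restricted to short simplices. For the kernel extension we replace \eqref{eq:old} by an asymptotic equality, in which the volume term becomes a tail mass that always tends to zero. The rate $N^{-4/(D+4)}$ then holds whenever $\PP(|X|>a)=O(a^{-D})$, and the exponent $D$ cannot be lowered. In one dimension this gives $N^{-4/5}$ under a finite mean, and also for the Cauchy density. Interpolation over the whole hull behaves differently. It is consistent under regular polynomial tails of any index, but it can fail for a density that meets the assumptions of \cite{dm}.

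We know of no analysis of MCDE after \cite{dm}, although its ingredients occur elsewhere. Stationary distributions of walks on neighborhood graphs are related to the density in \cite{hashimoto}. Interpolation of density estimates at deterministic nodes is studied in \cite{jones,turner}, and Delaunay interpolation at the sample points is used in \cite{schaap}. Discarding large simplices is the idea behind alpha shapes \cite{alpha}. Subtracting a constant and truncating at zero is used in \cite{glad} to correct signed estimates and, together with a rescaling, in \cite{vs} to remove contamination. Our consistency proof rests on Devroye's theorem for KDE \cite{devroye}. For KDE itself, the equivalence of empirical and mean errors goes back to \cite{mh}.

Section \ref{sec:algo} defines the estimators and states the results on consistency and rates. Section \ref{sec:kde} applies them to the comparison with KDE, and section \ref{sec:concl} lists what remains open. The proofs are in the appendices: appendix \ref{app:error} treats the error, and appendix \ref{app:norm} the normalization constants.

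\section{The Estimator and its Error}\label{sec:algo}

\subsection{The Markov chain and its link with KDE}

Let $X,X_1,X_2,\dots$ be independent with density $f$ on $\R^D$. The kernel $K(u)=g(|u|)$ is a probability density with finite moments of all orders, where $g$ is bounded and nonincreasing. This covers all the kernels listed in \cite{dm}. For any function $\Phi$ we write $\Phi_h(u)=h^{-D}\Phi(u/h)$, and we set
\[
\hat f_0(x)=\frac1N\sum_{j=1}^N K_h(x-X_j),\qquad \bar f=K_h*f,\qquad \tau=\frac{K(0)}{Nh^D}.
\]
Thus $\hat f_0$ is the KDE and $\bar f$ is its mean. A deterministic sequence $h=h_N$ is \emph{admissible} if $h\to0$ and $Nh^D\to\infty$. Bandwidths are admissible unless stated otherwise.

The chain of \cite{dm} moves from $X_i$ to $X_j$ with probability proportional to $K_h(X_i-X_j)(1-b\delta_{ij})$, where $b\in[0,1]$ is the movement bias. These weights are symmetric, so their row sums form a stationary measure. After division by $N$, the row sums are
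\[
w_i=\hat f_0(X_i)-b\tau\ge0 .
\]
We use these values even when the chain is reducible.

\subsection{Density estimates}

Almost surely the sample has a unique Delaunay triangulation for $N>D$. We call a simplex \emph{short} if its circumradius is at most $h$, and \emph{long} otherwise. We consider three extensions of the values $w_i$.
\begin{enumerate}
\item Kernel extension: $q_1=(\hat f_0-b\tau)_+$.
\item Interpolation on the hull: $q_2$ is affine on each Delaunay simplex, satisfies $q_2(X_i)=w_i$, and vanishes outside the convex hull.
\item Local interpolation: $q_3$ equals $q_2$ on the short simplices and at the sample points, and vanishes elsewhere.
\end{enumerate}
Put $Z_j=\int q_j$ and $\hat f_j=q_j/Z_j$, with $\hat f_j=\hat f_0$ if $Z_j=0$. The estimators $\hat f_1$ and $\hat f_2$ are those of \cite{dm}, where the triangulation for $D>1$ is not specified. The estimator $\hat f_3$ is our modification of $\hat f_2$. Besides the $L^1$ distance we use the loss of \cite{dm},
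\[
\EMSE(\hat f)=\frac1N\sum_{i=1}^N\big(\hat f(X_i)-f(X_i)\big)^2 .
\]

\begin{theorem}\label{th:univ}
For every density $f$ on $\R^D$, every $b\in[0,1]$ and $j\in\{1,3\}$,
\[
\|\hat f_j-f\|_1\to0\quad\text{almost surely.}
\]
If $\int f^3<\infty$, then also $\EMSE(\hat f_j)\to0$ in probability.
\end{theorem}

The condition $\int f^3<\infty$ says only that the target values $f(X_i)$ have a second moment. The $L^1$ statement extends to data-dependent bandwidths for which $h\to0$ and $Nh^D\to\infty$ almost surely.

\subsection{Rates of convergence}

We use two smoothness conditions.
\begin{itemize}
\item[(S)] $f$ is twice continuously differentiable and $\nabla^2f$ is bounded.
\item[(S$^+$)] Condition (S) holds and $H(x)=\sup_{|y-x|\le1}\|\nabla^2f(y)\|$ is integrable.
\end{itemize}
Finite Gaussian mixtures and all multivariate Student densities satisfy (S$^+$). The tails enter through
\[
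T(t)=\int\min(f,t),\qquad \bar T(t)=\int\min(\bar f,t).
\]
Jensen's inequality and the triangle inequality give
\begin{equation}\label{eq:TT}
T(t)\le\bar T(t)\le T(t)+\|\bar f-f\|_1 ,
\end{equation}
so $\bar T(\tau)\to0$ for every density. With $\kappa=\frac12\int u_1^2K(u)\,du$, define
\[
\cR(\delta,h)=\int\big(\delta f+\kappa h^2\Delta f\big)^2f+\frac{\|K\|_2^2\,\|f\|_2^2}{Nh^D}.
\]
The asymptotic error of KDE is $\cR(0,h)$.

\begin{theorem}\label{th:exact}
Assume (S), let $b\in[0,1]$, and put $m=\E[1-Z_1]$. Then
\[
\frac{\EMSE(\hat f_1)}{\cR(m,h)}\to1\quad\text{in probability},\qquad
(1-e^{-1})\,b\,\bar T(\tau)\le m\le\bar T(\tau).
\]
For fixed $b>0$,
\begin{equation}\label{eq:new}
\cR(m,h)\asymp\bar T(\tau)^2+h^4+\frac1{Nh^D}.
\end{equation}
Moreover, $\E[\EMSE(\hat f_1)\mathbf 1_{\{Z_1\ge1/2\}}]/\cR(m,h)\to1$, and $\PP(Z_1<1/2)$ is exponentially small in $N$.
\end{theorem}

Since \eqref{eq:new} is two-sided, it determines which rates are possible.

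\begin{corollary}\label{cor:rates}
Fix $b\in(0,1]$.
\begin{itemize}
\item[(a)] Assume (S) and $\PP(|X|>a)=O(a^{-s})$, where $0<s\le D$. Put $\alpha=s/(2s+2D+sD)$. Then $h\asymp N^{-\alpha}$ gives $\EMSE(\hat f_1)=O_P(N^{-4\alpha})$. For the Student density with $s$ degrees of freedom, no admissible bandwidth gives a smaller order.
\item[(b)] Assume (S$^+$). Some admissible bandwidth gives $\EMSE(\hat f_1)=O_P(N^{-4/(D+4)})$ if and only if $T(t)=O(\sqrt t)$ as $t\to0$.
\end{itemize}
\end{corollary}

At $s=D$ the rate in (a) is $N^{-4/(D+4)}$. Under (S$^+$), local interpolation attains the same rates.

\begin{theorem}\label{th:local}
Assume (S$^+$) and let $b\in[0,1]$. If $T(t)=O(t^p)$ with $0<p\le1/2$, then
\[
\EMSE(\hat f_3)=O_P(\tau^{2p}+h^4).
\]
If $T(t)=o(\sqrt t)$, then $\EMSE(\hat f_3)/\cR(0,h)\to1$ in probability.
\end{theorem}

\subsection{Interpolation on the whole hull}

The behavior of $\hat f_2$ is governed by $U=Z_2-Z_3$, the mass that $q_2$ places on long simplices. This quantity can be computed from the data.

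\begin{theorem}\label{th:hull}
Let $b\in[0,1]$.
\begin{itemize}
\item[(a)] For every density $f$, $\|\hat f_2-f\|_1\to0$ in probability if and only if $U\to0$ in probability.
\item[(b)] Under (S), there is a constant $C$ such that $U\le C\,V(N)(h^2+\tau\log N)$ with probability tending to one. For a finite Gaussian mixture and $h\asymp N^{-1/(D+4)}$, we have $\EMSE(\hat f_2)/\cR(0,h)\to1$ in probability.
\item[(c)] Let $b=1$ and $f(x)\asymp(1+|x|)^{-D-s}$ on $\R^D$, with any $s>0$. Then $U=O_P(T(\tau))$. Hence $\hat f_2$ is consistent for every admissible bandwidth, and under (S$^+$) both conclusions of theorem \ref{th:local} hold for $\hat f_2$.
\item[(d)] There is a strictly positive density on $\R$, satisfying (S$^+$) and having finite variance, with the following property. For every admissible bandwidth with $\liminf N^{1/5}h>0$, we have $V(N)/(Nh)\to0$ in probability, but along a subsequence
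\[
\|\hat f_2-f\|_1\to2,\qquad\EMSE(\hat f_2)\to\int f^3\qquad\text{in probability.}
\]
\end{itemize}
\end{theorem}

Part (c) concerns the choice $b=1$ used in the experiments of \cite{dm}. It gives the rate $N^{-4/5}$ for the Cauchy density, although $V(N)/(Nh)\to\infty$ in that case. Part (d) shows that \eqref{eq:old} does not hold for $\hat f_2$ in general. The argument in \cite[appendix B.2]{dm} treats both ends of a long gap as isolated points. In our example one end lies at the edge of a cluster, and interpolation spreads its weight across the gap.

\section{Application to the Comparison with KDE}\label{sec:kde}

The simulations in \cite{dm} often favor MCDE over KDE for large samples and higher dimensions, and its authors observe that a normalizing factor slightly above one can lower the bias. For $\hat f_1$ we can prove such a gain. The reason is the identity
\begin{equation}\label{eq:parts}
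\int f^2\Delta f=-2\int f|\nabla f|^2<0 ,
\end{equation}
which makes the cross term in $\cR(\delta,h)$ negative for $\delta>0$. Define
\[
\theta_*=-\kappa\,\frac{\int f^2\Delta f}{\int f^3},\qquad
\varrho^2=\frac{\big(\int f^2\Delta f\big)^2}{\int f^3\,\int(\Delta f)^2f}.
\]

\begin{theorem}\label{th:gain}
Assume (S), suppose that $\{f>0\}$ has infinite volume, and let $h\asymp N^{-1/(D+4)}$.
\begin{itemize}
\item[(a)] Suppose that $\E|X|^D<\infty$ and fix $b\in(0,1]$. With the same bandwidth in both estimators,
\[
\PP\big(\EMSE(\hat f_1)<\EMSE(\hat f_0)\big)\to1 .
\]
\item[(b)] Fix $\theta>0$ and choose $b>0$ from the data so that $Z_1=1-\theta h^2$, allowing $b>1$ in the formula for $q_1$. Then $\EMSE(\hat f_1)/\cR(\theta h^2,h)\to1$ in probability. If $\theta=\theta_*$ and each estimator uses the bandwidth that minimizes its asymptotic error, then
\[
\frac{\EMSE(\hat f_0)}{\EMSE(\hat f_1)}\to(1-\varrho^2)^{-D/(D+4)}>1\quad\text{in probability.}
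\]
If $T(t)/\sqrt t\to\infty$ as $t\to0$, the chosen $b$ lies in $[0,1]$ with probability tending to one.
\end{itemize}
\end{theorem}

The gain in (a) is of lower order than the error, while the gain in (b) changes the leading constant. For a Student density with $s$ degrees of freedom, (b) stays within the original range of $b$ as soon as $D>s$. For the standard Gaussian density one needs $b>1$, and the limiting ratio is
\[
(2D+1)^{D/(D+4)},
\]
which is about $4.7$ at $D=6$. These comparisons are with the KDE built from the same kernel, and $\theta_*$ depends on $f$.

\section{Conclusions and outlook}\label{sec:concl}

With the kernel extension or with local interpolation, MCDE is consistent under the same conditions as KDE. For the kernel extension, the effect of normalization on the error is measured exactly by a tail mass. A small tail mass offsets part of the smoothing bias, and a large one slows the convergence.

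Two questions remain open. We have not proved matching lower bounds for the interpolated estimators when the tails are heavier than in corollary \ref{cor:rates}(b). We have also not analyzed the likelihood rule by which \cite{dm} selects the bandwidth.

\appendix

\section{Error analysis}\label{app:error}

The positive constants $c,C$ may depend on $D$, $K$ and $f$, and may change from line to line. We take $N$ large enough that $h\le1/8$. Balls $B(x,u)$ are open, and a ball is \emph{empty} if it contains no sample point.

\subsection{Preliminaries}

For an integrable $\Phi\ge0$, put $\widehat\Phi(x)=N^{-1}\sum_j\Phi_h(x-X_j)$. We use three known results.
\begin{itemize}
\item[(F1)] For every density $f$, $\|\widehat\Phi-f\int\Phi\|_1\to0$ almost surely \cite{devroye}. This remains true for a data-dependent $h$ with $h+(Nh^D)^{-1}\to0$ almost surely \cite[chapter 6]{dg}.
\item[(F2)] If changing one $X_j$ changes a statistic $Y$ by at most $1/N$, then $\PP(|Y-\E Y|\ge a)\le2e^{-2Na^2}$ \cite{mcd}.
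\item[(F3)] Let $\mathcal F$ be a VC-subgraph class with envelope $F$, indexed in a jointly Borel way by a closed Euclidean ball. Then
\[
\E\sup_{\phi\in\mathcal F}\Big|\frac1N\sum_j\phi(X_j)-\E\phi(X)\Big|\le C\sqrt{\E F(X)^2/N},
\]
where $C$ depends only on the VC index \cite[theorems 2.6.7 and 2.14.1]{vw}.
\end{itemize}

For $0<\epsilon\le1$ define the even functions
\[
G(u)=g\big((|u|-2)_+\big),\qquad
\Omega^\epsilon(u)=g\big((|u|-2\epsilon)_+\big)-g(|u|+2\epsilon).
\]
Then $0\le\Omega^\epsilon\le G\le K(0)$, and $G$ has finite moments of all orders. By monotonicity, $K(u+v)\le G(u)$ for $|v|\le2$, and $|K(u+v)-K(u)|\le\Omega^\epsilon(u)$ for $|v|\le2\epsilon$. If $a(y)$ is the radius of the ball $\{K>y\}$, then $a^D$ is integrable on $(0,K(0))$, and therefore
\begin{equation}\label{eq:omega}
\int\Omega^\epsilon=|B(0,1)|\int_0^{K(0)}\big[(a(y)+2\epsilon)^D-(a(y)-2\epsilon)_+^D\big]\,dy\le C\epsilon .
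\end{equation}

Let $r(x)$ be the supremum of the radii of the empty balls whose closure contains $x$. Deleting sample points can only increase $r(x)$. Fix a finite $\frac12$-net $\mathcal Z$ of the closed unit ball, contained in that ball.

\begin{lemma}\label{lem:geom}
The following hold for all $x\in\R^D$.
\begin{itemize}
\item[(i)] Both $q_3(x)$ and $\hat f_0(x)$ lie in $[0,\widehat G(x)]$.
\item[(ii)] If $r(x)\le\epsilon h$ with $\epsilon\le1$, then $x=\sum_j\lambda_jX_j$ and $q_3(x)=\sum_j\lambda_jw_j$ for convex weights $\lambda_j$ supported on points with $|X_j-x|\le2\epsilon h$.
\item[(iii)] If $r(x)>u$, then $B(x+uz,u/2)$ is empty for some $z\in\mathcal Z$. Hence
\[
\PP(r(x)>u)\le C\exp\Big(-cNu^D\inf_{B(x,2u)}f\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The vertices of a short simplex containing $x$ are within $2h$ of $x$, and $\hat f_0(y)\le\widehat G(x)$ for $|y-x|\le2h$. This gives (i).

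Outside the hull, $r(x)=\infty$. Inside it, $x$ belongs to a Delaunay simplex. The circumball of this simplex is empty, so its radius is at most $r(x)$. This gives (ii).

If $r(x)>u$, shrinking an empty ball towards $x$ gives an empty ball $B(y,u)$ with $|y-x|\le u$. Choose $z\in\mathcal Z$ with $|x+uz-y|\le u/2$. Then $B(x+uz,u/2)\subset B(y,u)$. All the balls $B(x+uz,u/2)$ lie in $B(x,2u)$, so a union bound completes (iii).
\end{proof}

\subsection{Consistency}

\begin{proof}[Proof of theorem \ref{th:univ}]
By (F1) and dominated convergence, $\int\min(\widehat\Phi,\tau)\to0$ almost surely for every integrable $\Phi\ge0$. In particular,
\[
\|q_1-\hat f_0\|_1=\int\min(\hat f_0,b\tau)\to0 .
\]

For $q_3$, fix $\epsilon\in(0,1]$. Lemma \ref{lem:geom} gives $|q_3-\hat f_0|\le\widehat G$ everywhere, and $|q_3-\hat f_0|\le\widehat{\Omega^\epsilon}+\tau$ where $r\le\epsilon h$. With \eqref{eq:omega},
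\[
\|q_3-\hat f_0\|_1\le C\epsilon+\int\min(\widehat G,\tau)+\Big\|\widehat G-f\!\int\! G\Big\|_1+C\int_{\{r>\epsilon h\}}f .
\]
The second and third terms tend to zero. Let $\Phi^z$ be the uniform density on $B(-\epsilon z,\epsilon/2)$. By lemma \ref{lem:geom}(iii), $r(x)>\epsilon h$ implies $\widehat{\Phi^z}(x)=0$ for some $z\in\mathcal Z$. Hence
\[
\int_{\{r>\epsilon h\}}f\le\sum_{z\in\mathcal Z}\|\widehat{\Phi^z}-f\|_1\to0 .
\]
Letting $\epsilon\to0$ along a sequence, we obtain $\|q_j-f\|_1\to0$ almost surely for $j=1,3$. Thus $Z_j\to1$ and $\|\hat f_j-q_j\|_1=|1-Z_j|\to0$. The only probabilistic input was (F1), so the argument also covers data-dependent bandwidths.

At the sample points, write
\begin{equation}\label{eq:xi}
\hat f_0(X_i)=\tau+\Big(1-\frac1N\Big)\bar f(X_i)+\xi_i,\qquad
\xi_i=\frac1N\sum_{j\ne i}\big[K_h(X_i-X_j)-\bar f(X_i)\big].
\end{equation}
If $f\in L^3$, then $f\in L^2$ and $\E\xi_1^2\le\tau\int\bar ff\le\tau\|f\|_2^2\to0$. H\"older's inequality gives
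\[
\int\big((1-N^{-1})\bar f-f\big)^2f\le\|(1-N^{-1})\bar f-f\|_3^2\,\|f\|_3\to0 .
\]
Hence $\E(w_1-f(X_1))^2\to0$. Since $Z_j\to1$ and $N^{-1}\sum_if(X_i)^2\to\int f^3$, the EMSE tends to zero in probability.
\end{proof}

\subsection{The error for a given normalization}

We record two consequences of (S). First, integrating $2f(x)\le f(x+v)+f(x-v)+C|v|^2$ over $|v|\le1$ shows that $f$ is bounded. Taylor's formula then shows that $\nabla f$ is bounded. Second, $\nabla^2f=0$ almost everywhere on $\{f=0\}$. Indeed, $\nabla f=0$ on this set, and the gradient of a $C^1$ function vanishes almost everywhere on each of its level sets.

\begin{lemma}\label{lem:exp}
Assume (S). Then $\cR(\delta,h)\asymp\delta^2+h^4+\tau$, uniformly in $\delta\in\R$. Suppose that an estimator satisfies
\[
\hat f(X_i)=(1+\delta)\big(\hat f_0(X_i)-t_i\big)
\]
with random $\delta=o_P(1)$ and $\max_i|t_i|=o_P(h^2+\sqrt\tau)$. Then $\EMSE(\hat f)/\cR(\delta,h)\to1$ in probability.
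\end{lemma}

\begin{proof}
The first claim holds if $f$ and $\Delta f$ are linearly independent in $L^2(f\,dx)$. If they were not, then $\Delta f=\lambda f$ would hold on $\{f>0\}$ for some $\lambda$, and hence almost everywhere on $\R^D$. The Fourier transform of $f$ would vanish wherever $|\omega|^2\ne-\lambda$. By continuity it would vanish everywhere, which is impossible.

Write $\langle a,a'\rangle_N=N^{-1}\sum_ia_ia_i'$, with norm $\|\cdot\|_N$, and identify a function with its values at the sample points. We claim that, for every bounded measurable $\chi$,
\begin{equation}\label{eq:noise}
\frac{\|\xi\|_N^2}{\tau}\to\frac{\|K\|_2^2\|f\|_2^2}{K(0)},\qquad
\frac{\langle\xi,\chi\rangle_N}{\sqrt\tau}\to0\qquad\text{in }L^2(\PP).
\end{equation}
Put $A_x=N^{-1}[K_h(x-X)-\bar f(x)]$, so that $|A_x|\le\tau$, and let
\[
\Gamma(x,y)=\frac N\tau\,\E[A_xA_y]=\frac{h^D}{K(0)}\Big[\int K_h(x-z)K_h(y-z)f(z)\,dz-\bar f(x)\bar f(y)\Big].
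\]
The integral is at most $h^{-D}\|f\|_\infty(K*K)((x-y)/h)$. So $\Gamma$ is uniformly bounded and $\Gamma(x,y)\to0$ for $x\ne y$, while $\Gamma(x,x)\to\|K\|_2^2f(x)/K(0)$.

Condition on $X_1=x$ and $X_2=y$, and denote the conditional expectation by $\E'$. Up to an error of at most $\tau$ in each coordinate, $(\xi_1,\xi_2)$ is a sum of $N-2$ independent copies of the centered pair $(A_x,A_y)$. Expanding the moments and using $N\E[A_x^2A_y^2]=O(\tau^3)$ gives, uniformly in $x,y$,
\begin{gather*}
\E'\xi_1^2=\tau\Gamma(x,x)+o(\tau),\qquad\E'\xi_1\xi_2=\tau\Gamma(x,y)+o(\tau),\qquad\E'\xi_1^4=O(\tau^2),\\
\E'\xi_1^2\xi_2^2=\tau^2\big[\Gamma(x,x)\Gamma(y,y)+2\Gamma(x,y)^2\big]+o(\tau^2).
\end{gather*}
Exchangeability and dominated convergence now give \eqref{eq:noise}.

Next, $(\bar f-f)/h^2\to\kappa\Delta f$ pointwise and boundedly, and $1/N=o(\tau)$. By \eqref{eq:xi}, the KDE error $e=\hat f_0-f$ satisfies
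\begin{equation}\label{eq:e}
\|e-\xi-\kappa h^2\Delta f\|_N=o_P(h^2+\sqrt\tau),\qquad\|e\|_N\le\|\xi\|_N+C(h^2+\tau).
\end{equation}
At $X_i$ we have $\hat f-f=\delta f+(1+\delta)(e-t_i)$. Hence $\hat f-f$ differs from $\xi+\delta f+\kappa h^2\Delta f$ by $o_P(h^2+\sqrt\tau)$ in the norm $\|\cdot\|_N$. We expand the square, and apply \eqref{eq:noise} to the terms containing $\xi$ and the law of large numbers to $f^2$, $f\Delta f$ and $(\Delta f)^2$. This gives
\[
\EMSE(\hat f)=\cR(\delta,h)+o_P(\delta^2+h^4+\tau).\qedhere
\]
\end{proof}

Lemma \ref{lem:exp} applies to $\hat f_j$ whenever $Z_j\to1$ in probability, with $\delta=1/Z_j-1$ and $t_i=b\tau$. It remains to estimate the $Z_j$.

\section{Normalization of the estimators}\label{app:norm}

\subsection{Kernel extension}

Put $Y(t)=\int\min(\hat f_0,t)$, so that $1-Z_1=Y(b\tau)$. Deleting one summand of $\hat f_0$ lowers $Y(t)$ by an amount in $[0,1/N]$. So (F2) applies, and for deterministic $t$,
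\begin{equation}\label{eq:var}
\operatorname{Var}Y(t)=O(1/N)=o(\tau).
\end{equation}

\begin{proof}[Proof of theorem \ref{th:exact}]
Jensen's inequality gives $m\le\bar T(b\tau)\le\bar T(\tau)$. For the lower bound, fix $x$ and put $y_j=K_h(x-X_j)/(N\tau)\in[0,1]$. Since $\min(\sum_jy_j,1)\ge1-\prod_j(1-y_j)$,
\[
\E\min(\hat f_0(x),\tau)\ge\tau\big(1-e^{-\bar f(x)/\tau}\big)\ge(1-e^{-1})\min(\bar f(x),\tau).
\]
Integrating and using $Y(b\tau)\ge bY(\tau)$ gives the lower bound on $m$. Then \eqref{eq:new} follows from lemma \ref{lem:exp}.

Write $Y=Y(b\tau)$. Since $m\to0$, \eqref{eq:var} gives $\delta=Y/(1-Y)=m+o_P(m+\sqrt\tau)$. Hence $\cR(\delta,h)/\cR(m,h)\to1$ in probability, and lemma \ref{lem:exp} gives the first claim.

By (F2), $\PP(Y>1/2)$ is exponentially small. On $\{Y\le1/2\}$ we have $\delta\le2Y\le1$, so \eqref{eq:e} yields
\[
\EMSE(\hat f_1)\le C\big(\|\xi\|_N^2+h^4+\tau^2+m^2+(Y-m)^2\big).
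\]
After division by $\cR(m,h)$, the right side is uniformly integrable by \eqref{eq:noise} and \eqref{eq:var}. This proves the claim about expectations.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:rates}]
Let $W$ have density $K$ and be independent of $X$. Then $\bar f$ is the density of $X+hW$, so for every $a>0$,
\begin{equation}\label{eq:tail}
\bar T(t)\le Cta^D+\PP(|X|+|W|>a).
\end{equation}
In case (a), the choice $a=t^{-1/(s+D)}$ gives $\bar T(t)\le Ct^{s/(s+D)}$. For the Student density, $f\asymp(1+|x|)^{-D-s}$, and so $\bar T(t)\ge T(t)\ge t\,|\{f>t\}|\ge ct^{s/(s+D)}$ for small $t$. Since $s\le D$, \eqref{eq:new} is at most of order $\tau^{2s/(s+D)}+h^4$, and exactly of this order for the Student density. The smallest order of this expression is $N^{-4\alpha}$, attained at $h\asymp N^{-\alpha}$.

For (b), put $a_N=N^{-4/(D+4)}$. Under (S$^+$) we have $\|\bar f-f\|_1=O(h^2)$. Sufficiency then follows from \eqref{eq:TT} and \eqref{eq:new} with $h^4=a_N$. Conversely, if the EMSE is $O_P(a_N)$, then \eqref{eq:new} is $O(a_N)$. Thus $h^4=O(a_N)$, which forces $\tau\ge ca_N$, and so $T(ca_N)\le\bar T(\tau)=O(\sqrt{a_N})$. As $T$ is monotone and $a_{N+1}/a_N\to1$, we obtain $T(t)=O(\sqrt t)$.
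\end{proof}

\subsection{Linear interpolation on short simplices}

Under (S), define
\[
J(x)=\frac12\int G(u)\,|u|^2\int_{-1}^1\|\nabla^2f(x+vhu)\|\,dv\,du .
\]
This function depends on $h$ and is uniformly bounded. For every even $\Phi$ with $0\le\Phi\le G$, Taylor's formula for $f(x+hu)+f(x-hu)$ gives
\begin{equation}\label{eq:J}
\E\widehat\Phi(x)=(\Phi_h*f)(x)\le f(x)\int\Phi+h^2J(x).
\end{equation}
Under (S$^+$), continuity of translations in $L^1$ shows that $J$ converges in $L^1$ to a multiple of $\|\nabla^2f\|$, and that $K_h*H\to H$ in $L^1$.

\begin{proof}[Proof of theorem \ref{th:local}]
Put $\gamma=\frac12+\frac1{4D}$. We shall prove that
\begin{equation}\label{eq:L1}
\E\|q_3-\hat f_0\|_1\le C\int f\min\{1,(\tau/f)^\gamma\}+Ch\sqrt{T(\tau)}+o(h^2).
\end{equation}
Note that $T(\tau)$ is at most the integral on the right. Let $\mathcal B=\{f\le\max(\tau,40h^2H)\}$. Each $x$ with $f(x)>0$ lies outside $\mathcal B$ for large $N$.

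\emph{The region $\mathcal B$.} By dominated convergence,
\[
\int_{\mathcal B}f\le T(\tau)+40h^2\int_{\{0<f\le40h^2H\}}H=T(\tau)+o(h^2).
\]
Also $\int_{\mathcal B}J\to0$, because the $L^1$ limit of $J$ vanishes almost everywhere on $\{f=0\}$. Lemma \ref{lem:geom}(i) and \eqref{eq:J} therefore give
\[
\E\int_{\mathcal B}|q_3-\hat f_0|\le CT(\tau)+o(h^2).
\]

Now fix $x\notin\mathcal B$. Nonnegativity of $f$ at distance $8h$ from $x$ gives $|\nabla f(x)|\le f(x)/(8h)+4hH(x)$. Thus, for $|y-x|\le2h$,
\[
f(y)\ge\tfrac34f(x)-10h^2H(x)\ge\tfrac12f(x).
\]
Set $\epsilon=\epsilon(x)=(\tau/f(x))^{1/(2D)}<1$. We distinguish two events.

\emph{The event $r(x)>\epsilon h$.} Let $r'$ be computed without $X_1$. Then $r\le r'$, and $r'$ is independent of $X_1$. Exchangeability, lemma \ref{lem:geom} and \eqref{eq:J} give
\begin{align}
\E\big[|q_3(x)-\hat f_0(x)|\,\mathbf 1_{\{r(x)>\epsilon h\}}\big]
&\le\E G_h(x-X_1)\;\PP(r'(x)>\epsilon h)\notag\\
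&\le C\big(f(x)+h^2J(x)\big)e^{-c\sqrt{f(x)/\tau}}.\label{eq:large}
\end{align}

\emph{The event $r(x)\le\epsilon h$.} Put $\zeta=\hat f_0-\bar f$. By lemma \ref{lem:geom}(ii),
\[
q_3(x)-\hat f_0(x)=\sum_j\lambda_j[\bar f(X_j)-\bar f(x)]+\sum_j\lambda_j[\zeta(X_j)-\zeta(x)]-b\tau .
\]
The linear Taylor terms cancel in the first sum, and $\|\nabla^2\bar f(y)\|\le(K_h*H)(x)$ for $|y-x|\le1$. So the first sum has absolute value at most $2\epsilon^2h^2(K_h*H)(x)$.

For the second sum, consider the functions $z\mapsto K_h(y-z)-K_h(x-z)$ with $|y-x|\le2\epsilon h$. They arise from the quadratics $|y-z|^2$ by a monotone transformation and the subtraction of a fixed function. They therefore form a VC-subgraph class whose index is bounded in terms of $D$ \cite[lemmas 2.6.15 and 2.6.18]{vw}. An envelope is $\Omega^\epsilon_h(x-z)$, which is at most $N\tau$. By (F3), \eqref{eq:omega} and \eqref{eq:J},
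\[
\E\sup_{|y-x|\le2\epsilon h}|\zeta(y)-\zeta(x)|\le C\sqrt{\tau\,\E\widehat{\Omega^\epsilon}(x)}\le C\sqrt{\tau\epsilon f(x)}+Ch\sqrt{\tau J(x)} .
\]

\emph{Integration over $\mathcal B^c$.} On this set, each of $\tau$, $\sqrt{\tau\epsilon f}$ and $fe^{-c\sqrt{f/\tau}}$ is at most $Cf(\tau/f)^\gamma$. The Cauchy--Schwarz inequality gives
\[
\int_{\mathcal B^c}\sqrt{\tau J}\le\sqrt{\tau\,|\{f>\tau\}|\;\|J\|_1}\le C\sqrt{T(\tau)} .
\]
The remaining terms are $h^2\epsilon^2K_h*H$ and the term $h^2Je^{-c\sqrt{f/\tau}}$ from \eqref{eq:large}. Each is $h^2$ times an $L^1$-convergent function times a bounded factor that tends to zero pointwise. Their integrals are thus $o(h^2)$. This proves \eqref{eq:L1}.

For $y\ge0$ we have $\min(1,y^\gamma)\le\gamma\int_1^\infty\min(1,\lambda y)\lambda^{-1-\gamma}d\lambda$. So the integral in \eqref{eq:L1} is at most
\[
\gamma\int_1^\infty T(\lambda\tau)\,\lambda^{-1-\gamma}\,d\lambda .
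\]
Recall that $T\le1$ and $\gamma>1/2$. The last expression is therefore $O(\tau^p)$ under the first hypothesis of the theorem. Under the second it is $o(\sqrt\tau)$, by dominated convergence. Since $|Z_3-1|\le\|q_3-\hat f_0\|_1$, we obtain
\begin{equation}\label{eq:Z3}
Z_3-1=O_P(\tau^p+h^2)\qquad\text{and}\qquad Z_3-1=o_P(\sqrt\tau+h^2),
\end{equation}
respectively. Lemma \ref{lem:exp} completes the proof.
\end{proof}

\subsection{The contribution of long simplices}

\begin{proof}[Proof of theorem \ref{th:hull}]
(a) When $Z_3>0$, direct integration gives
\begin{equation}\label{eq:U}
\|\hat f_2-\hat f_3\|_1=\frac{2U}{Z_3+U}.
\end{equation}
The claim follows from theorem \ref{th:univ} and $Z_3\to1$.

(b) Condition on $X_i$. A ball $B(X_i+hz,h/2)$ of probability greater than $3(\log N)/N$ is empty with probability at most $N^{-2}$. Also, $e^y\le1+2y$ on $[0,1]$ gives $\E[e^{w_i/\tau}\mid X_i]\le e^{1+2\bar f(X_i)/\tau}$. By Markov's inequality and a union bound, with probability tending to one the following hold for all $i$ and all $z\in\mathcal Z$:
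\begin{itemize}
\item if $B(X_i+hz,h/2)$ is empty, it contains a point $y$ with $f(y)\le C\tau\log N$;
\item $w_i\le2\bar f(X_i)+3\tau\log N$.
\end{itemize}
A vertex $X_i$ of a long simplex has $r(X_i)>h$. By lemma \ref{lem:geom}(iii), such a point $y$ then exists within $2h$ of $X_i$. Hence $\bar f(X_i)\le(G_h*f)(y)$, and \eqref{eq:J} gives
\begin{equation}\label{eq:vertex}
w_i\le C\tau\log N+2h^2J(y).
\end{equation}
Since $J$ is bounded and the long simplices have total volume at most $V(N)$, the bound on $U$ follows.

For a finite Gaussian mixture, $V(N)=O_P((\log N)^{D/2})$. With $h\asymp N^{-1/(D+4)}$, the bound $f(y)\le C\tau\log N$ forces $|y|\ge c\sqrt{\log N}$. The inequality
\begin{equation}\label{eq:peetre}
(1+|y+v|)^{-n}\le(1+|y|)^{-n}(1+|v|)^n
\end{equation}
and the moments of $G$ give $J(y)\le C(1+|y|)^{-D-1}$. So \eqref{eq:vertex} yields $U=o_P(h^2)$. Here $T(t)=o(\sqrt t)$ by \eqref{eq:tail}, and we conclude by \eqref{eq:Z3} and lemma \ref{lem:exp}.

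(c) Fix $\Lambda>1$ and put $M=\Lambda N^{1/s}$. The event $\mathcal E=\{\max_i|X_i|<M\}$ has probability at least $1-C\Lambda^{-s}$. Long simplices with vertex $X_i$ exist only if $r(X_i)>h$. They lie within $2r(X_i)$ of $X_i$, and on $\mathcal E$ they also lie in $B(0,M)$. On each simplex, $q_2$ is at most the sum of the vertex weights. Therefore
\[
U\mathbf 1_{\mathcal E}\le C\sum_iw_i\,\psi(r(X_i)),\qquad\psi(u)=\min(u,M)^D\,\mathbf 1_{\{u>h\}} .
\]
Since $b=1$, we have $w_i=N^{-1}\sum_{j\ne i}K_h(X_i-X_j)$. Let $r''$ be computed without $X_1$ and $X_2$. The function $\psi$ is nondecreasing, and $\bar f\le Cf$ by \eqref{eq:peetre}. Hence
\[
\E[U\mathbf 1_{\mathcal E}]\le CN\,\E\big[K_h(X_1-X_2)\,\psi(r''(X_1))\big]\le CN\int f(x)^2\,\E\psi(r''(x))\,dx .
\]
Put $\ell=1+|x|$. Then $f\ge cf(x)$ on $B(x,2\ell)$, so lemma \ref{lem:geom}(iii) gives
\begin{align*}
\E\psi(r''(x))&\le\int_0^{\ell^D}\PP\big(r''(x)^D>\max(v,h^D)\big)\,dv+M^D\,\PP(r''(x)>\ell)\\
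&\le\frac{C}{Nf(x)}\,e^{-cf(x)/\tau}+CM^De^{-cN\ell^{-s}} .
\end{align*}
Using $fe^{-cf/\tau}\le C\min(f,\tau)$ and polar coordinates, we obtain
\[
\E[U\mathbf 1_{\mathcal E}]\le CT(\tau)+CNM^D\int_0^\infty\ell^{-D-2s-1}e^{-cN\ell^{-s}}d\ell\le CT(\tau)+\frac{C\Lambda^D}{N}.
\]
Now $1/N=o(\tau)$, $\tau=O(T(\tau))$, and $\Lambda$ is arbitrary. Thus $U=O_P(T(\tau))$. Consistency follows from (a). Under (S$^+$), the bounds \eqref{eq:Z3} pass to $Z_2=Z_3+U$, and lemma \ref{lem:exp} applies.

(d) Let $\varphi$ be the standard normal density, and let $\beta$ be the density proportional to $(1-x^2)_+^{9/4}$. For $k\ge4$ put $p_k=2^{-k!}$ and $a_k=p_k^{-1/2}/k$, and define
\[
f(x)=\Big(1-\sum_{k\ge4}p_k\Big)\varphi(x)+\sum_{k\ge4}p_k\,\beta(x-a_k).
\]
This density is positive and satisfies (S$^+$). Its variance is finite because $p_ka_k^2=k^{-2}$. Hence $V(N)=O_P(\sqrt N)$ and $V(N)/(Nh)\to0$ in probability.

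Take $N=k/p_k$ and let $k\to\infty$. Then
\[
p_{k-1}=N^{-o(1)},\qquad a_k=N^{1/2-o(1)},\qquad a_{k-1}=N^{o(1)},\qquad a_{k-1}/\sqrt{\log N}\to\infty .
\]
Fix $\eta\in(0,1)$ with $g(\eta)>0$, and let $I=[a_{k-1}+1-\eta h,\;a_{k-1}+1]$. The expected number of sample points in $I$ is at least $cNp_{k-1}h^{13/4}\ge N^{7/20-o(1)}$. So, with probability tending to one:
\begin{itemize}
\item $I$ contains at least half its expected number of points;
\item no point from the normal component exceeds $a_{k-1}$;
\item some point comes from the component centered at $a_k$.
\end{itemize}
On this event, the rightmost sample point in $I$ has weight at least $cp_{k-1}h^{9/4}$. The next sample point exists and is at least $a_k-1$. Integrating $q_2$ over this gap gives
\[
Z_2\ge c\,p_{k-1}h^{9/4}(a_k-a_{k-1}-2)\ge N^{1/20-o(1)}\to\infty .
\]
Now \eqref{eq:U} and theorem \ref{th:univ} give $\|\hat f_2-f\|_1\to2$. Since $\|w\|_N=O_P(1)$, we also have $\|\hat f_2\|_N\to0$, and so $\EMSE(\hat f_2)\to\int f^3$ in probability.
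\end{proof}

\subsection{Performance relative to KDE}

\begin{proof}[Proof of theorem \ref{th:gain}]
Under (S), the vector field $f^2\nabla f$ and its divergence are integrable. The divergence therefore has integral zero, which is \eqref{eq:parts}. Together with the linear independence proved in lemma \ref{lem:exp}, this gives $\theta_*>0$ and $0<\varrho^2<1$.

For $0<t\le a$,
\[
Y(t)/t\ge|\{\hat f_0\ge a\}|\ge|\{f\ge2a\}|-\|\hat f_0-f\|_1/a .
\]
Let $N\to\infty$ and then $a\to0$. Since $\{f>0\}$ has infinite volume, (F1) gives
\begin{equation}\label{eq:Yt}
Y(t_N)/t_N\to\infty\quad\text{almost surely, whenever }0<t_N\to0 .
\end{equation}
Note also that $\tau\asymp h^4$.

(a) The moment assumption gives $\PP(|X|+|W|>a)=o(a^{-D})$. Taking $a^D=\eta/\sqrt\tau$ in \eqref{eq:tail}, with $\eta$ arbitrarily small, shows that $\bar T(\tau)=o(h^2)$. Thus $\delta=1/Z_1-1$ is positive and $o_P(h^2)$. By \eqref{eq:Yt}, $\tau=o_P(\delta)$. At the sample points,
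\[
\hat f_1-f=e+d,\qquad d=\delta f+\delta e-(1+\delta)b\tau,\qquad\|d-\delta f\|_N=o_P(\delta).
\]
By \eqref{eq:noise} and \eqref{eq:e}, $\|e\|_N=O_P(h^2)$ and $\langle e,f\rangle_N=\kappa h^2\int f^2\Delta f+o_P(h^2)$. Consequently
\[
\EMSE(\hat f_1)-\EMSE(\hat f_0)=2\langle e,d\rangle_N+\|d\|_N^2=\delta h^2\Big(2\kappa\int f^2\Delta f+o_P(1)\Big).
\]
By \eqref{eq:parts}, this is negative with probability tending to one.

(b) The function $Y$ is continuous, starts at $0$, and increases strictly until it reaches $1$. So for large $N$ the equation $Y(b\tau)=\theta h^2$ has a unique solution. Applying \eqref{eq:Yt} with $t_N=\eta h^2$, for each $\eta>0$, shows that $b\tau=o_P(h^2)$. Lemma \ref{lem:exp} then applies with $t_i=\min(\hat f_0(X_i),b\tau)$ and $\delta=\theta h^2/(1-\theta h^2)$. This proves the first claim.

The coefficient of $h^4$ in $\cR(\theta_*h^2,h)$ is $1-\varrho^2$ times the coefficient in $\cR(0,h)$. For fixed $B$, the minimum over $h$ of $Ah^4+B/(Nh^D)$ is proportional to $A^{D/(D+4)}$. This gives the limiting ratio.

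Finally, theorem \ref{th:exact}, \eqref{eq:TT} and \eqref{eq:var} give $Y(\tau)\ge(1-e^{-1})T(\tau)-o_P(h^2)$. If $T(t)/\sqrt t\to\infty$, then $Y(\tau)>\theta h^2$ with probability tending to one, and on this event $b<1$.
\end{proof}

For the standard Gaussian density, $\Delta f=(|x|^2-D)f$. Under the probability density proportional to $f^3$, the variable $|x|^2-D$ has mean $-2D/3$ and variance $2D/9$. Hence $\varrho^2=2D/(2D+1)$, which gives the ratio stated in section \ref{sec:kde}.

\begin{thebibliography}{99}

\bibitem{scott} D.~W. Scott, \emph{Multivariate Density Estimation}, 2nd ed., Wiley (2015).

\bibitem{devroye} L.~Devroye, \emph{The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates}, Ann. Statist. \textbf{11} (1983) 896--904.

\bibitem{dm} A.~De Simone and A.~Morandini, \emph{Nonparametric density estimation from Markov chains}, arXiv:2009.03937.

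\bibitem{hashimoto} T.~B. Hashimoto, Y.~Sun and T.~S. Jaakkola, \emph{Metric recovery from directed unweighted graphs}, arXiv:1411.5720.

\bibitem{jones} M.~C. Jones, \emph{Discretized and interpolated kernel density estimates}, J. Amer. Statist. Assoc. \textbf{84} (1989) 733--741.

\bibitem{turner} P.~Turner, J.~Liu and P.~Rigollet, \emph{Efficient interpolation of density estimators}, arXiv:2011.04922.

\bibitem{schaap} W.~E. Schaap and R.~van de Weygaert, \emph{Continuous fields and discrete samples: reconstruction through Delaunay tessellations}, arXiv:astro-ph/0011007.

\bibitem{alpha} H.~Edelsbrunner, D.~G. Kirkpatrick and R.~Seidel, \emph{On the shape of a set of points in the plane}, IEEE Trans. Inform. Theory \textbf{29} (1983) 551--559.

\bibitem{glad} I.~K. Glad, N.~L. Hjort and N.~G. Ushakov, \emph{Correction of density estimators that are not densities}, Scand. J. Statist. \textbf{30} (2003) 415--427.

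\bibitem{vs} R.~A. Vandermeulen and C.~D. Scott, \emph{Robust kernel density estimation by scaling and projection in Hilbert space}, arXiv:1411.4378.

\bibitem{mh} J.~S. Marron and W.~H\"ardle, \emph{Random approximations to some measures of accuracy in nonparametric curve estimation}, J. Multivariate Anal. \textbf{20} (1986) 91--113.

\bibitem{dg} L.~Devroye and L.~Gy\"orfi, \emph{Nonparametric Density Estimation: The $L_1$ View}, Wiley (1985).

\bibitem{mcd} C.~McDiarmid, \emph{On the method of bounded differences}, in Surveys in Combinatorics, Cambridge University Press (1989) 148--188.

\bibitem{vw} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer (1996).

\end{thebibliography}

\end{document}
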